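# An exact smoothness criterion for the self-adaptive projection method with bounded nonnegative inertia for split feasibility problems in Bochner spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu, Vuong and Cholamjiak proved that a self-adaptive hybrid projection method, with bounded inertial parameters $\alpha_n$ acting in the dual space, solves the split feasibility problem (SFP) in $p$-uniformly convex and uniformly smooth Banach spaces. We study how far the smoothness hypothesis can be weakened. Let $X$ be smooth and $p$-uniformly convex, let $\{\alpha_n\}$ be bounded and nonnegative, and fix any admissible step parameters. We prove that the method converges strongly for every consistent SFP on $L^p([0,1];X)$, with a smooth, strictly convex and reflexive target space, if and only if one of three conditions holds: $X$ is uniformly smooth; $X$ is uniformly Gâteaux smooth and $\liminf\alpha_n=0$; or $\lim\alpha_n=0$. The sufficiency part holds on every smooth $p$-uniformly convex space. In all remaining cases we construct a problem for which no weak cluster point of the iterates is a solution. In contrast, bounded inertia in the primal space always gives strong convergence in this setting.

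**Mathematics Subject Classification.** 47J25, 46B20, 46B03, 65K10.

**Keywords.** Split feasibility problem, inertial technique, self-adaptive method, uniform smoothness, uniformly Gâteaux differentiable norm, counterexample.

## 1. Introduction

Let $E_1$ be a smooth and $p$-uniformly convex real Banach space, and let $E_2$ be a smooth, strictly convex and reflexive one. Given a bounded linear operator $A:E_1\to E_2$ and closed convex sets $C\subset E_1$ and $Q\subset E_2$, the split feasibility problem (SFP) of Censor and Elfving [5] asks for a point of

$$\Omega:=C\cap A^{-1}(Q).\tag{1}$$

We always assume that $\Omega\ne\emptyset$. We use the following notation:

- $\to$ and $\rightharpoonup$ denote strong and weak convergence;
- $J$ is the duality mapping with gauge $t^{p-1}$, and $U=J^{-1}$;
- $f(x)=\frac1p\|(I-P_Q)Ax\|^p$, where $P_Q$ is the metric projection.

In Hilbert spaces, Byrne's CQ algorithm [4] is the projected gradient method for $f$. López et al. [14] gave it a self-adaptive step that does not involve $\|A\|$. Schöpfer et al. [17] extended the CQ algorithm to $p$-uniformly convex and uniformly smooth spaces. Wang [21] obtained strong convergence there through the hybrid construction of Haugazeau [12] and Nakajo and Takahashi [15] (see also [2]).

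Dong et al. [10] combined the hybrid construction in Hilbert spaces with the inertial step

$$w_n=x_n+\alpha_n(x_n-x_{n-1}).\tag{2}$$

In a Banach space one may keep (2), as in the recent shrinking projection method of Uba [20], or extrapolate in the dual:

$$w_n=U\big(Jx_n+\alpha_n(Jx_n-Jx_{n-1})\big).\tag{3}$$

Shehu, Vuong and Cholamjiak [18] chose (3). For their method, recalled below as Algorithm 3.1, they proved the following.

**Theorem 1.1** ([18, Theorem 3.6]). *If $E_1$ is $p$-uniformly convex and uniformly smooth and $\{\alpha_n\}$ is bounded, then Algorithm 3.1 converges strongly to the Bregman projection of $x_0$ onto $\Omega$.*

The step size rule is expressed through the constant of $p$-uniform convexity, so that hypothesis is part of the method. Uniform smoothness enters only the proof, and it is not needed for some other hybrid methods, which use metric projections [16] or nested sets [13]. It is therefore natural to ask whether Theorem 1.1 needs it.

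We show that the answer depends on the inertia. For smooth $p$-uniformly convex $X$ and $E_1=L^p([0,1];X)$, the bounded nonnegative sequences $\{\alpha_n\}$ that give convergence for every SFP are exactly the following (Theorem 3.9).

| Norm of $X$ | Sequences that give convergence |
|---|---|
| uniformly smooth | all |
| uniformly Gâteaux smooth, not uniformly smooth | those with $\liminf\alpha_n=0$ |
| smooth, not uniformly Gâteaux smooth | those with $\lim\alpha_n=0$ |

The first row is Theorem 1.1. To our knowledge, both directions of the other two rows are new. They show that Theorem 1.1, for a single constant $\alpha_n\equiv\alpha>0$ on $L^p([0,1];X)$, characterizes uniform smoothness of $X$. We also prove that smoothness alone suffices if (3) is replaced by (2). Thus the two forms of inertia are not interchangeable.

Our counterexamples prescribe a trajectory and then fit a problem to it, a strategy familiar from convex interpolation [3,19]. Divergence in spaces that are not uniformly smooth has also been studied for greedy approximation [9].

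Section 2 collects the geometric tools. Section 3 contains the convergence theorem and the counterexamples. Section 4 derives characterizations of smoothness, and Section 5 gives explicit renormings of Hilbert space.

## 2. Preliminaries and lemmas

Throughout, $2\le p<\infty$ and $1/p+1/q=1$. A space $E$ is *$p$-uniformly convex* if its modulus of convexity is at least $c\epsilon^p$ for some $c>0$. It is *smooth* if $\lim_{t\to0}(\|x+ty\|-\|x\|)/t$ exists for all unit vectors $x,y$. It is *uniformly Gâteaux smooth* if, for each $y$, this limit is uniform in $x$, and *uniformly smooth* if it is uniform in $x$ and $y$.

Let $E$ be smooth and $p$-uniformly convex. We recall some standard facts [6,8]. The space $E$ is reflexive, and $J:E\to E^*$ is a norm-to-weak continuous bijection. Its inverse $U$ is the derivative of $\Phi(\xi):=\frac1q\|\xi\|^q$; it is odd and positively homogeneous of degree $q-1$. Uniform smoothness is equivalent to norm-to-norm uniform continuity of $J$ on the unit sphere, or on bounded sets. Uniform Gâteaux smoothness is equivalent in the same way to norm-to-weak uniform continuity.

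The Bregman distance $\Delta_p(x,y)=\Phi(Jx)-\langle Jx,y\rangle+\frac1p\|y\|^p$ satisfies

$$\Delta_p(x,v)=\Delta_p(x,y)+\Delta_p(y,v)+\langle Jy-Jx,v-y\rangle.\tag{4}$$

The Bregman projection $y=\Pi_Dx$ minimizes $\Delta_p(x,\cdot)$ over a nonempty closed convex set $D$. It is the unique $y\in D$ with

$$\langle Jy-Jx,v-y\rangle\ge0\qquad(v\in D).\tag{5}$$

**Lemma 2.1** (Xu [22]). *A smooth, strictly convex and reflexive space is $p$-uniformly convex if and only if, for some $c_q>0$,*

$$\Phi(\xi+\eta)\le\Phi(\xi)+\langle\eta,U\xi\rangle+\tfrac{c_q}{q}\|\eta\|^q\qquad(\xi,\eta\in E^*).\tag{6}$$

*In that case there is $\tau>0$ such that*

$$\tau\|x-y\|^p\le\Delta_p(x,y)\le\langle Jx-Jy,x-y\rangle.\tag{7}$$

It follows from (7) that

$$\|U\xi-U\eta\|\le\tau^{1-q}\|\xi-\eta\|^{q-1}.\tag{8}$$

**Lemma 2.2.** (i) (Asplund [1]) *Let $\|\cdot\|_1\le\|\cdot\|_2$ be equivalent norms on a reflexive space, the first smooth and the second strictly convex. Then some smooth and strictly convex norm lies between them.*

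(ii) (Enflo [11]) *A uniformly convex space has an equivalent norm that is both uniformly convex and uniformly smooth.*

**Lemma 2.3.** *If $X$ is smooth and $p$-uniformly convex, so is $L^p([0,1];X)$. If $X$ is also uniformly smooth or uniformly Gâteaux smooth, then $L^p([0,1];X)$ has the same property.*

*Proof.* The dual is $L^q([0,1];X^*)$. Both spaces are strictly convex and reflexive, and $J$ and $U$ act pointwise. Integrating (6) gives $p$-uniform convexity. Uniform smoothness follows from Day's theorem [7] that $L^q([0,1];X^*)$ is uniformly convex when $X^*$ is.

Let $X$ be uniformly Gâteaux smooth, and let $x_n,y_n$ be bounded in $L^p([0,1];X)$ with $x_n-y_n\to0$. For $z\in X$, the scalar functions $\langle Jx_n(\cdot)-Jy_n(\cdot),z\rangle$ tend to zero in measure and are bounded in $L^q$. Hence they tend to zero in $L^1$. Testing on simple functions gives $Jx_n-Jy_n\rightharpoonup0$. $\square$

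The next lemma finds almost flat segments in the dual sphere and locates their ends.

**Lemma 2.4.** *Let $X$ be smooth and $p$-uniformly convex but not uniformly smooth, and let $L\ge1$. There are $u_k,h_k\in X^*$ with $\|u_k\|=1$, $\|h_k\|\to H>0$ and $h_k\rightharpoonup h$ such that*

$$F_k(\sigma):=\langle h_k,U(u_k+\sigma h_k)\rangle$$

*converges locally uniformly to a continuous nondecreasing function $F$ with $F^{-1}(0)=[-1,L]$. Moreover,*

$$\operatorname{err}(k):=\sup_{|\sigma|\le2L+2}|F_k(\sigma)-F(\sigma)|+\sup_{-1\le\sigma\le L}\|U(u_k+\sigma h_k)-Uu_k\|\to0.$$

*If $X$ is not uniformly Gâteaux smooth, one can take $h\ne0$.*

*Proof.* Choose unit vectors with $x_k'-x_k\to0$ such that $h_k=Jx'_k-Jx_k$ satisfies $\|h_k\|\to H>0$ and $h_k\rightharpoonup h$. If $X$ is not uniformly Gâteaux smooth, they can be chosen with $h\neq0$. Put $u_k=Jx_k$. For $0\le\sigma\le1$,

$$1\ge\|u_k+\sigma h_k\|\ge\langle u_k+\sigma h_k,x_k\rangle\ge1-\|x_k'-x_k\|.$$

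By (8) and the Arzelà–Ascoli theorem, a subsequence of the functions $\Phi(u_k+\sigma h_k)$ converges locally uniformly, together with the derivatives $F_k$. The limit is convex, coercive and equal to $1/q$ on $[0,1]$. Its set of minimizers is therefore a nondegenerate compact interval.

An increasing affine change of $\sigma$ turns this interval into $[-1,L]$. The new $u_k$ have norms tending to $1$, and we divide $u_k$ and $h_k$ by $\|u_k\|$. Finally, (7) gives

$$\tau\|U(u_k+\sigma h_k)-Uu_k\|^p\le\sigma\big(F_k(\sigma)-F_k(0)\big),$$

which tends to zero uniformly on $[-1,L]$. $\square$

## 3. Main results

The function $f$ is convex and continuous. Its Gâteaux derivative $\nabla f=A^*J(I-P_Q)A$ is bounded on bounded sets, and the variational inequality for $P_Q$ gives

$$\langle\nabla f(w),z-w\rangle\le-pf(w)\qquad(z\in\Omega).\tag{9}$$

We call $\{\rho_n\}\subset(0,\infty)$ *admissible* if $\inf_n\rho_n(p-c_q\rho_n^{q-1}/q)>0$. Such a sequence is bounded and bounded away from zero, and

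$$\vartheta:=\inf_n\Big(1-\frac{c_q\rho_n^{q-1}}{pq}\Big)>0.$$

*Algorithm 3.1* ([18]). Let $\{\alpha_n\}\subset\mathbb R$ be bounded and $\{\rho_n\}$ admissible. Take $x_0=x_1\in C$ and, for $n\ge1$, put

$$\begin{cases}
w_n=U\big(Jx_n+\alpha_n(Jx_n-Jx_{n-1})\big),\\
y_n=\Pi_CU\big(Jw_n-\lambda_n\nabla f(w_n)\big),\quad \lambda_n=\rho_n f(w_n)^{p-1}/\|\nabla f(w_n)\|^p,\\
C_n=\{v:\varphi_n(v)\ge0\},\quad \varphi_n(v):=\Delta_p(w_n,v)-\Delta_p(y_n,v),\\
Q_n=\{v:\psi_n(v)\ge0\},\quad \psi_n(v):=\langle Jx_n-Jx_0,v-x_n\rangle,\\
x_{n+1}=\Pi_{C_n\cap Q_n}x_0.
\end{cases}$$

*Remark 3.2.* If $\nabla f(w_n)=0$, then $f(w_n)=0$ by (9), and we set $\lambda_n=0$. We take $x_0=x_1$, as in the experiments of [18], and impose the step condition from the first index on. These conventions ensure that $\Omega\subset C_n\cap Q_n$ for every $n$.

The next two lemmas hold for an arbitrary choice of the points $w_n$. The first consists of standard estimates (compare [18]). Put $z^*=\Pi_\Omega x_0$ and $D_n=\Delta_p(x_0,x_n)$. The functions $\varphi_n$ and $\psi_n$ are affine, and

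$$\varphi_n(v)=\langle Jy_n-Jw_n,v\rangle+\tfrac1q(\|w_n\|^p-\|y_n\|^p),\qquad \psi_n(v)=\Delta_p(x_0,v)-D_n-\Delta_p(x_n,v).\tag{10}$$

**Lemma 3.3.** *The iteration is well defined, $\Omega\subset C_n\cap Q_n$, and*

$$\varphi_n(z)\ge\vartheta p\lambda_nf(w_n)\qquad(z\in\Omega),\tag{11}$$

$$\varphi_n(v)\ge\lambda_n\big(f(w_n)-f(v)-\|\nabla f(w_n)\|\,\|y_n-w_n\|\big)\qquad(v\in C),\tag{12}$$

$$\psi_{n+1}=a_n\psi_n+b_n\varphi_n\quad\text{for some }a_n,b_n\ge0.\tag{13}$$

*The sequence $\{x_n\}$ is bounded, $D_n$ increases to a limit $D\le\Delta_p(x_0,z^*)$, and $x_{n+1}-x_n\to0$. If one weak cluster point of $\{x_n\}$ lies in $\Omega$, then $x_n\to z^*$.*

*Proof.* Since $\lambda_n^{q-1}\|\nabla f(w_n)\|^q=\rho_n^{q-1}f(w_n)$, relations (4)–(6) give, for $z\in\Omega$,

$$\Delta_p(y_n,z)\le\Delta_p(w_n,z)+\lambda_n\langle\nabla f(w_n),z-w_n\rangle+\tfrac{c_q}{q}\rho_n^{q-1}\lambda_nf(w_n).$$

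With (9), this is (11). For $v\in C$, (4) and (5) give

$$\varphi_n(v)\ge\langle Jy_n-Jw_n,v-y_n\rangle\ge\lambda_n\langle\nabla f(w_n),y_n-v\rangle,$$

and convexity of $f$ yields (12).

Relation (13) is the Lagrange multiplier rule, with complementary slackness, for the two affine constraints defining $x_{n+1}$. Since $\psi_1=0$, induction gives $\Omega\subset C_n\cap Q_n$.

The inequalities $\psi_n(z^*)\ge0$ and $\psi_n(x_{n+1})\ge0$ read

$$\Delta_p(x_n,z^*)\le\Delta_p(x_0,z^*)-D_n,\qquad \Delta_p(x_n,x_{n+1})\le D_{n+1}-D_n.$$

By (7), they give boundedness, convergence of $D_n$, and $x_{n+1}-x_n\to0$. Every weak cluster point $v$ satisfies $\Delta_p(x_0,v)\le D$. If $v\in\Omega$, then $D=\Delta_p(x_0,z^*)$, so $x_n\to z^*$. $\square$

Without uniform smoothness, $y_n-w_n\to0$ no longer forces the gradient steps to vanish. Part (ii) of the following lemma overcomes this.

**Lemma 3.4.** *We have $x_n\to z^*$ in each of the following cases:*

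(i) *$E_1$ is uniformly Gâteaux smooth and $\liminf\|w_n-x_n\|=0$;*

(ii) *$\lim\|w_n-x_n\|=0$.*

*Proof.* Consider a subsequence along which $w_n-x_n\to0$. Along it,

$$\Delta_p(y_n,x_{n+1})\le\Delta_p(w_n,x_{n+1})\le\|Jw_n-Jx_{n+1}\|\,\|w_n-x_{n+1}\|\to0.$$

Thus $y_n-x_n\to0$, and the weak cluster points of this subsequence lie in $C$. If also $f(w_n)\to0$ along it, they lie in $\Omega$, and $x_n\to z^*$ by Lemma 3.3.

This happens whenever $Jy_n-Jw_n\rightharpoonup0$ along the subsequence. Indeed, (10) then gives $\varphi_n(z^*)\to0$. By (11), $\rho_n(f(w_n)/\|\nabla f(w_n)\|)^p\to0$, and hence $f(w_n)\to0$. This proves (i).

Assume (ii), and suppose that $x_n\not\to z^*$. By the preceding argument, $f_*:=\liminf f(w_n)>0$. Since $J$ is norm-to-weak continuous, the same argument shows that *$\{x_n\}$ has no norm convergent subsequence*.

Choose a weak cluster point $v\in C$ of $\{x_n\}$ with $f(v)\le f_*$. For $0<t<1$ we have $f((1-t)v+tz^*)\le(1-t)f_*$. By (12),

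$$(1-t)\varphi_n(v)+t\varphi_n(z^*)\ge0\quad\text{for all large }n.\tag{14}$$

By (11), $\varphi_n(z^*)$ is eventually bounded away from zero. If $b_n=0$ in (13), then $\psi_{n+1}(x_n)=0$, so $x_{n+1}=x_n$ by (10) and $\psi_{n+1}=\psi_n$. As $\{x_n\}$ is not eventually constant, it follows that $\psi_n(z^*)>0$ for all large $n$.

For such $n$, put $\hat\psi_n=\psi_n/\psi_n(z^*)$ and $\hat\varphi_n=\varphi_n/\varphi_n(z^*)$. Then (13) becomes

$$\hat\psi_{n+1}=(1-\theta_n)\hat\psi_n+\theta_n\hat\varphi_n,\qquad0\le\theta_n\le1.\tag{15}$$

The numbers $\psi_n(z^*)$ are bounded, and the $\hat\varphi_n$ are uniformly bounded on bounded sets.

Suppose that $\sum\theta_n=\infty$. By (14), $\liminf\hat\varphi_n(v)\ge0$. Then (15) gives $\liminf\hat\psi_n(v)\ge0$, and so $\liminf\psi_n(v)\ge0$. Since $\Delta_p(x_0,v)\le D$, (10) gives $x_n\to v$, a contradiction.

Suppose that $\sum\theta_n<\infty$. Since $\hat\psi_n(x_n)=0$, (10) and (15) give a constant $M$ such that, for large $n$ and all $m>n$,

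$$\Delta_p(x_m,x_n)\le-\psi_m(x_n)\le M\sum_{k\ge n}\theta_k.$$

Thus $\{x_n\}$ is Cauchy, again a contradiction. $\square$

**Theorem 3.5.** *Let $E_1$ be smooth and $p$-uniformly convex. Algorithm 3.1 converges strongly to $\Pi_\Omega x_0$ in each of the following cases:*

(i) *$E_1$ is uniformly smooth;*

(ii) *$E_1$ is uniformly Gâteaux smooth and $\liminf\operatorname{dist}(\alpha_n,[-1,0])=0$;*

(iii) *$\lim\operatorname{dist}(\alpha_n,[-1,0])=0$;*

(iv) *the dual step (3) is replaced by the primal step (2).*

*Proof.* In cases (i) and (iv), $x_n-x_{n-1}\to0$ implies $w_n-x_n\to0$.

For the other cases, let $\alpha_n'$ be the point of $[-1,0]$ nearest to $\alpha_n$, and define $w_n'$ by (3) with $\alpha_n'$. The function $\xi\mapsto\Delta_p(U\xi,x_n)$ is convex, so $\Delta_p(w'_n,x_n)\le\Delta_p(x_{n-1},x_n)\to0$. By (8), $\|w_n-w_n'\|=O(|\alpha_n-\alpha_n'|^{q-1})$. Lemma 3.4 now applies in every case. $\square$

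We turn to necessity. The first lemma gives conditions under which a prescribed sequence is a run of the algorithm.

**Lemma 3.6.** *Let $\{\alpha_n\}$ be bounded and $\{\rho_n\}$ admissible. Let $\{x_n\}\subset E_1$ be bounded with $x_0=x_1=0$, and define $w_n$ by (3). Let $\nu_n\in E_1^*\setminus\{0\}$, let $\{\kappa_n\}\subset(0,\infty)$ be bounded, and put*

$$g_n=\frac{\rho_n^{q-1}}{p\|\nu_n\|^q}\,\nu_n.$$

*Suppose that, for all $m,n\ge1$:*

(a) *$\langle Jx_n,x_{n+1}-x_n\rangle=0$, and $Jx_{n+1}$ is a nonnegative combination of $Jx_n$ and $\nu_n$;*

(b) *$\Phi(Jw_n+\nu_n)-\Phi(Jw_n)=\langle\nu_n,x_{n+1}\rangle$;*

(c) *$\{g_n\}$ is bounded, and $\inf_n\langle g_n,\bar z\rangle>0$ for some $\bar z\in E_1$;*

(d) *$\langle g_m,w_n-w_m\rangle\ge3\kappa_m-\kappa_n$ if $m\ne n$;*

(e) *there is $g_\infty$ such that $g_n\rightharpoonup g_\infty$ along every subsequence on which $\kappa_n\to0$.*

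*Then Algorithm 3.1 generates $\{x_n\}$ for a consistent SFP with $C=E_1$ and a smooth, strictly convex, reflexive $E_2$, and $\inf_{n\ge2}\operatorname{dist}(x_n,\Omega)>0$. If $\inf\kappa_n>0$, then $E_2$ can be taken uniformly convex and uniformly smooth, and even Hilbert if $E_1$ is isomorphic to a Hilbert space.*

*Proof.* Put $d_n=\exp(2\kappa_n)$. We first construct $E_2$, $A$ and unit vectors $v_n\in E_2$, $v_n^*\in E_2^*$ such that

$$A^*v_n^*=-d_ng_n,\qquad\langle v_n^*,v_n\rangle=1,\qquad\langle v_m^*,v_n\rangle\ge\exp(-\kappa_m-\kappa_n).\tag{16}$$

*The case $\kappa:=\inf\kappa_n>0$.* Let $|\cdot|$ be a norm on $E_1$ given by Lemma 2.2(ii), or an equivalent Hilbert norm if there is one. Scale it so that the dual norms satisfy $|d_ng_n|^2\le\epsilon$, where $1-2\epsilon=\exp(-2\kappa)$. Put

$$E_2=(E_1,|\cdot|)\oplus_2\mathbb R,\qquad Ax=(x,0),\qquad v_n^*=\big(-d_ng_n,\sqrt{1-|d_ng_n|^2}\big),$$

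and let $v_n$ be the unit vector at which $v_n^*$ attains its norm. Then $\langle v_m^*,v_n\rangle\ge1-2\epsilon$, so (16) holds.

*The general case.* Let $G$ be the closed span of the $g_n$. The space $Z=G\oplus\ell_2$ is separable and reflexive. With $\mathbf e_0,\mathbf e_1,\dots$ the usual basis of $\ell_2$, put

$$\hat v_n=e^{-\kappa_n}\mathbf e_0+\sqrt{1-e^{-2\kappa_n}}\,\mathbf e_n,\qquad v_n^*=(-d_ng_n,\hat v_n)\in Z,\qquad v_n=(0,\hat v_n)\in Z^*.$$

Then (16) holds for $E_2=Z^*$ and $Ax=(x|_G,0)$. It remains to choose the norm.

Let $K$ be the closed convex hull of $\{\pm v_n^*\}$. We claim that a point $(g,v)\in K$ with $|v|=1$ is determined by $v$. The points of $K$ with this second coordinate form a weakly compact face. By Milman's theorem, its extreme points lie in the weak closure of $\{\pm v_n^*\}$. By (e), a point of that closure with a unit second coordinate is one of $\pm v_n^*$ or $\pm(-g_\infty,\mathbf e_0)$. These have distinct second coordinates, so the claim follows from the Krein–Milman theorem.

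Take $M>\sup d_n\|g_n\|$ and put $N_0(g,v)=\max\{\|g\|/M,|v|\}$. Let $\{l_i\}$ be dense in the polar $K^\circ\subset Z^*$. Choose $\omega_i>0$ with $\sum\omega_i=1$ and $\sum\omega_i\|l_i\|^2<\infty$, and define

$$N^2=\sum_i\omega_i\max\{N_0,|l_i|\}^2.$$

This is an equivalent norm on $Z$, with $N\ge N_0$ and $N(v_n^*)=1$.

Suppose that $N$ is constant on a nondegenerate segment $I$. Each summand is then affine on $I$, and a nonnegative convex function with affine square is constant. Hence $\max\{N_0,|l|\}$ is constant on $I$ for every $l\in K^\circ$. Taking $l=0$ and rescaling $I$, we may assume that $N_0=1$ on $I$.

If some $\zeta\in I$ were outside $K$, a nonempty open set of $l\in K^\circ$ would satisfy $l(\zeta)>1$. All these functionals would be constant on $I$, which is impossible. So $I\subset K$, and therefore $|v|=1$ on $I$. Then $v$ is constant on $I$, contrary to the claim. Thus $N$ is strictly convex, and its dual norm $N^*$ is smooth.

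On $Z^*=G^*\oplus\ell_2$ we have

$$N^*(y,v)\le M\|y\|+(\|y\|^2+|v|^2)^{1/2}.$$

The right side is a strictly convex norm, because $G^*$ is a quotient of a uniformly convex space. Give $E_2$ the intermediate norm of Lemma 2.2(i). Then $v_n$ and $v_n^*$ have norm at most one, hence exactly one.

*The feasibility problem.* In both cases, put

$$Q=\{y\in E_2:\ d_m+\langle v_m^*,y-Aw_m\rangle\le0\text{ for all }m\ge1\}.$$

By (c), a large multiple of $\bar z$ lies in $\Omega$. For $m\ne n$, (d) and (16) give

$$d_m\big(1-\langle g_m,w_n-w_m\rangle\big)\le\exp(\kappa_n-\kappa_m)\le d_n\langle v_m^*,v_n\rangle.$$

Hence $Aw_n-d_nv_n\in Q$. The $n$th constraint shows that this point is $P_QAw_n$. Consequently,

$$f(w_n)=d_n^p/p,\qquad\nabla f(w_n)=-d_n^pg_n,\qquad-\lambda_n\nabla f(w_n)=\rho_np^{1-p}\|g_n\|^{-p}g_n=\nu_n.$$

By (b) and (a), $\varphi_n(v)=\langle\nu_n,v-x_{n+1}\rangle$ and $\psi_n(v)=\langle Jx_n,v-x_{n+1}\rangle$. Now (a) and (5) give $x_{n+1}=\Pi_{C_n\cap Q_n}0$, so the algorithm generates $\{x_n\}$.

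Finally, (11) reads $\langle g_n,z-x_{n+1}\rangle\ge\vartheta$ for $z\in\Omega$. Thus $\operatorname{dist}(x_{n+1},\Omega)\ge\vartheta/\sup_m\|g_m\|$. $\square$

We now build the trajectory. Its dual iterates move along the almost flat segments of Lemma 2.4, which hardly changes the primal iterates. At selected times, inertia carries $Jw_n$ past the end of a segment, so that the next cut is computed far from $x_n$. Meanwhile the trajectory passes slowly to flatter and flatter segments.

**Lemma 3.7.** *Let $X$ be smooth and $p$-uniformly convex, $E_1=L^p([0,1];X)$, $\{\rho_n\}$ admissible, and $\{\alpha_n\}\subset[0,\infty)$ bounded. Suppose that either*

(A) *$X$ is not uniformly smooth and $\liminf\alpha_n>0$, or*

(B) *$X$ is not uniformly Gâteaux smooth and $\limsup\alpha_n>0$.*

*Then there are sequences satisfying the hypotheses of Lemma 3.6, with $\inf\kappa_n>0$ in case* (A).

*Proof.* **Step 1: parameters.** Choose $\alpha>0$, $L\ge1$ and an infinite set $\mathcal K\subset\{3,4,\dots\}$ such that $2\alpha_n\le L$ for all $n$ and $\alpha_n\ge2\alpha$ on $\mathcal K$. In case (A), let $\mathcal K$ be a tail of the integers. In case (B), let its elements be at least three apart. Put $\mathcal G=\{2,3,\dots\}\setminus\mathcal K$.

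Take $u_k,h_k,F$ from Lemma 2.4. We may assume that $H/2\le\|h_k\|\le2H$ and, in case (B), that $\langle h_k,z_0\rangle\ge1$ for some $z_0\in X$ and all $k$. Put

$$F_-=|F(-1-\alpha)|>0,\qquad F_+=|F(-1-L)|.$$

Choose $\Lambda>0$ and then $\beta\in(0,1/4]$ such that

$$4(L+1)\Lambda\sup\rho_n\le1,\qquad8F_+\beta\le F_-,\qquad32\beta\le(2^{-1}-2^{-q})(\Lambda\inf\rho_n)^q.\tag{17}$$

Put $c_0=F_-\beta/8$.

On $[0,1]$ with Lebesgue measure $\mathbb P$, take a fair sign $r$, fair bits $Z_j$ $(j\ge1)$ and events $S_n$ $(n\in\mathcal K)$ of probability $\beta$, all independent. Put $S_n=\emptyset$ for $n\notin\mathcal K$, and

$$B_j=\{Z_j=1,\ Z_{j+1}=\dots=Z_{j+4}=0\}.$$

Then $\mathbb P(B_j)=1/32$. The sets $B_i,B_j$ are disjoint if $0<|i-j|\le4$ and independent if $|i-j|>4$. In particular, $1_{B_j}\rightharpoonup1/32$ in $L^2$.

For $m\in\mathcal G$, put $N_m=1$ if $m+1\in\mathcal K$, and $N_m=2^m(L+1)$ otherwise. By (17) and the intermediate value theorem, there is $b_m\in[\Lambda\rho_m/2,\Lambda\rho_m]$ with

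$$b_m^q+32\,\mathbb P(S_{m+1})=b_m(\Lambda\rho_m)^{q-1}.\tag{18}$$

Define $s_2=0$, $s_{m+1}=s_m+b_m/N_m$ for $m\in\mathcal G$, and $s_{m+1}=0$ for $m\in\mathcal K$. Each run of consecutive elements of $\mathcal G$ has only one index with $N_m=1$. Hence

$$0\le s_n\le\frac1{2(L+1)},\qquad b_m\le\frac18.\tag{19}$$

Fix a Lipschitz function $a:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $\sum_{j\in\mathbb Z}a(t-j)^q=3$. For instance, take $a=a_0/(a_0^q+(1-a_0)^q)^{1/q}$ with $a_0(t)=\min\{1,(2-|t|)_+\}$.

The remaining parameters will be chosen sufficiently small, in this order:

1. a number $\delta\in(0,1/2]$;
2. numbers $e_m\in(0,2^{-m})$ for $m\in\mathcal G$;
3. a positive decreasing sequence $\{\epsilon_n\}$ with $\sum\epsilon_n\le\delta$.

All constants below, including those in $O(\cdot)$, are independent of these choices and of $m,n$.

Put $T_2=2$. Let $T_{m+1}=T_m$ for $m\in\mathcal G$, and $T_{m+1}=T_m+\delta/i$ if $m$ is the $i$th element of $\mathcal K$. Put $j(n)=\lfloor T_n+1/2\rfloor$. Since $T_n\to\infty$, we may pass to a subsequence of the pairs $(u_k,h_k)$ so that

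$$\operatorname{err}(k)\le\epsilon_n\quad\text{whenever }k=n\text{ or }|k-T_n|\le3.\tag{20}$$

**Step 2: a path in the dual space.** Regard $E_1^*=L^q([0,1];X^*)$ as the $\ell^q$-sum of countably many copies of itself, called blocks. The map $U$ acts pointwise in each block. Write $[\cdot]$ for the indicator of a statement. For $n\ge2$, define $\xi_n\in E_1^*$ by its components:

| Block | Component of $\xi_n$ |
|---|---|
| anchor block | a fixed element $\xi^0$ of norm $R$ |
| overshoot block $j\ge1$ | $a(T_n-j)u_j-[j=j(n)]\,1_{S_n}h_j$ |
| drift block | $r\sum_ja(T_n-j)1_{B_j}u_j+s_n1_{B_{j(n)}}h_{j(n)}$ |
| timing block $m\in\mathcal G$ | $\delta2^{-m}\big(u_m+(-1-e_m+2^{-m}[n>m])h_m\big)$ |

The overshoot blocks will govern the steps in $\mathcal K$, and the timing blocks those in $\mathcal G$. The other two blocks make the problem consistent.

Outside the anchor block, $\xi_n$ has norm at most a constant $M_0$ independent of $R$. Fix $R\ge1$ with

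$$R^q\ge((1+2L)M_0)^q+2c_0.\tag{21}$$

Consider two consecutive times $n-1$ and $n$. The indices $j$ with a nonzero amplitude at either time satisfy $|j-T_n|\le3$ and differ by at most four, so their sets $B_j$ are disjoint. For $j\in\{j(n-1),j(n)\}$, the amplitude is $1$ at both times. This gives the following property.

> (∗) At each point of an overshoot block or of the drift block, $\xi_{n-1}$ and $\xi_n$ are either multiples of the same $u_j$, or both of the form $\pm(u_j+\sigma h_j)$, with the same $j$, the same sign and $|\sigma|\le1$.

**Step 3: the iterates.** We bound $\Delta_p(U\xi_n,U\xi_{n+1})$ pointwise by (7). By (8), the first alternative in (∗) contributes $O(|T_{n+1}-T_n|^q)$, and the timing blocks contribute $O(\delta4^{-n})$. By (20), the second alternative contributes $O(\epsilon_n)$. Hence

$$\sum_{n\ge2}\Delta_p(U\xi_n,U\xi_{n+1})=O(\delta).$$

Put $\chi_n=\langle\xi_n,U\xi_{n+1}\rangle/(\|\xi_n\|\|U\xi_{n+1}\|)$. Young's inequality and $R\ge1$ give

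$$0\le1-\chi_n\le\Delta_p(U\xi_n,U\xi_{n+1}).$$

Let $x_0=x_1=0$ and $x_2=U\xi_2$. For $n\ge2$, let $x_{n+1}$ be the positive multiple of $U\xi_{n+1}$ of norm $\|x_n\|/\chi_n$. For small $\delta$ this is well defined, the norms converge, and

$$\langle Jx_n,x_{n+1}-x_n\rangle=0\qquad(n\ge1).\tag{22}$$

Outside the timing blocks, the contribution to $\|\xi_n\|^q$ is $R^q+3+3/32+O(\epsilon_n)$. The contribution of the timing blocks is $O(\delta)$ and converges. Thus $Jx_n=t_n\xi_n$ for $n\ge2$, where $t_n=1+O(\delta)$ and $t_n\to t_\infty>0$.

We have $w_1=0$ and $Jw_n=\tilde t_n\zeta_n$ for $n\ge2$. Here $\tilde t_2=1+\alpha_2$, $\zeta_2=\xi_2$ and, for $n\ge3$,

$$\tilde t_n=t_n+\alpha_n(t_n-t_{n-1}),\qquad\tilde\alpha_n=\frac{\alpha_nt_{n-1}}{\tilde t_n},\qquad\zeta_n=\xi_n+\tilde\alpha_n(\xi_n-\xi_{n-1}).$$

Note that $\tilde t_n=1+O(\delta)$ for $n\ge3$, and $\tilde t_n\to t_\infty$. For small $\delta$ we have $1/2\le\tilde t_n\le L+1$ and $0\le\tilde\alpha_n\le L$, with $\tilde\alpha_n\ge\alpha$ on $\mathcal K$.

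**Step 4: the directions of the cuts.** Put

$$\eta_1=\xi_2,\qquad\eta_m=\xi_{m+1}-(1-\delta)\xi_m\quad(m\in\mathcal K),\qquad\eta_m=N_m(\xi_{m+1}-\xi_m)\quad(m\in\mathcal G).$$

These functionals are uniformly bounded. For $m\ge2$, $\eta_m$ is the sum of the three parts listed below and, only when $m\in\mathcal K$, a remainder of norm $O(\delta)$. We pair each part with $U\zeta_n$ for $n\ge2$.

*The drift part* is $b_m1_{B_{j(m)}}h_{j(m)}$ for $m\in\mathcal G$ and $-s_m1_{B_{j(m)}}h_{j(m)}$ for $m\in\mathcal K$. By (∗) and (19), the drift component of $\zeta_n$ on each $B_j$ that occurs is either a multiple of $ru_j$ or $ru_j+sh_j$ with $|s|\le1/2$. By (20), the drift component of $U\zeta_n$ is therefore within $\epsilon_n$ of $r$ times a function of the bits $Z_j$. Since $r$ is independent of these bits and has mean zero, the pairing is $O(\epsilon_n)$.

*The overshoot part* is the sum of $1_{S_m}h_{j(m)}$ in block $j(m)$ and $-1_{S_{m+1}}h_{j(m+1)}$ in block $j(m+1)$. In overshoot block $j$, the value of $\zeta_n$ is a bounded multiple of $u_j$, or $u_j+\sigma h_j$ with $\sigma\in[-1,L]$, with one exception. In block $j(n)$ we have $\sigma=-1-\tilde\alpha_n$ on the set $S_n'$, where $S'_n=S_n\setminus S_{n-1}$ if $j(n-1)=j(n)$, and $S_n'=S_n$ otherwise. Hence the pairing is $O(\epsilon_n)$ for $n\in\mathcal G$. For $n\in\mathcal K$, up to $O(\epsilon_n)$, it equals

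$$|F(-1-\tilde\alpha_n)|\Big([j(m+1)=j(n)]\,\mathbb P(S_{m+1}\cap S_n')-[j(m)=j(n)]\,\mathbb P(S_m\cap S_n')\Big).$$

This expression is nonnegative if $m\in\mathcal G$. It is at least $-F_+\beta^2\ge-c_0$ if $m\ne n$. It is at most $-F_-\beta(1-2\beta)\le-4c_0$ if $m=n$.

*The timing part* occurs only for $m\in\mathcal G$, and is $N_m\delta4^{-m}h_m$ in timing block $m$. Its pairing is $-\gamma_m[n\le m]+O(\epsilon_m)$, where

$$\gamma_m=N_m2^{-m}(\delta2^{-m})^q\,|F(-1-e_m)|>0.$$

The same computations, with $\tilde\alpha_{m+1}$ replaced by zero, show that each of the three parts pairs with $U\xi_{m+1}$ to $O(\epsilon_m)$.

Recall that $w_n=\tilde t_n^{\,q-1}U\zeta_n$. We now fix $\delta$ so small that, for $m\in\mathcal K$ and $n\ne m$,

$$\langle\eta_m,w_m\rangle\le-3c_0,\qquad\langle\eta_m,w_n\rangle\ge-2c_0,\qquad\langle\eta_m,x_{m+1}\rangle\ge-2c_0.$$

For $m=1$, (21) gives $\langle\eta_1,U\zeta_n\rangle\ge2c_0$ for $n\ge2$. Altogether,

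$$\langle\eta_m,w_n-w_m\rangle\ge c_0,\qquad\langle\eta_m,x_{m+1}-w_m\rangle\ge c_0\qquad(m\notin\mathcal G,\ n\ne m).\tag{23}$$

Put $\gamma_m=2c_0$ for $m\notin\mathcal G$. Combining (23) with the pairings for $m\in\mathcal G$, we obtain a constant $M_1$ such that, for all $m\ne n$,

$$\langle\eta_m,w_n-w_m\rangle\ge\tfrac12\gamma_m-M_1\big(\gamma_m[m\in\mathcal G,\ n<m]+\epsilon_m+\epsilon_n\big).\tag{24}$$

**Step 5: the lengths of the steps.** We seek a positive zero $\mu_m$ of

$$\Psi_m(\mu)=\Phi(Jw_m+\mu\eta_m)-\Phi(Jw_m)-\mu\langle\eta_m,x_{m+1}\rangle.$$

The norms $\|\eta_m\|$ are bounded below by a positive constant. This follows from (23) for $m\notin\mathcal G$, and from the drift part for $m\in\mathcal G$.

For $m\notin\mathcal G$, (6) and (23) give $\Psi_m(\mu)\le-c_0\mu+O(\mu^q)$. Also $\Psi_m(\mu)\to\infty$ as $\mu\to\infty$, uniformly in $m$. So there is a zero $\mu_m$ between two positive constants.

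Let $m\in\mathcal G$ and $0\le\mu\le2$. By (19), adding $\mu\eta_m$ to $\zeta_m$ keeps the drift parameter in $[-1,1]$. If $S_{m+1}\ne\emptyset$, then $m-1\notin\mathcal K$, so $\zeta_m=u_{j(m)}$ in overshoot block $j(m)$. Therefore

$$\tilde t_m^{-q}\Psi_m(\tilde t_m\mu)=(\delta2^{-m})^q\int_{-1-e_m}^{-1-e_m+2^{-m}N_m\mu}F(\sigma)\,d\sigma+\mathbb P(S_{m+1})\int_0^{-\mu}F(\sigma)\,d\sigma+O(\epsilon_m).$$

At $\mu=1-1/m$, the first integral is negative and the second vanishes. At $\mu=1+1/m$, the sum of the two integral terms is positive when $e_m=0$. Indeed, the first is positive if $m+1\notin\mathcal K$, and the second is positive if $m+1\in\mathcal K$. The sum remains positive for small $e_m>0$.

Thus, for small $e_m$ and then small $\epsilon_m$, there is a zero $\mu_m$ with

$$|\mu_m/\tilde t_m-1|\le1/m\qquad(m\in\mathcal G).\tag{25}$$

Put $\nu_m=\mu_m\eta_m$. Then

$$g_m=\Gamma_m\eta_m,\qquad\Gamma_m=\frac{\rho_m^{q-1}}{p\mu_m^{q-1}\|\eta_m\|^q}\in[\Gamma_-,\Gamma_+],$$

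where the positive constants $\Gamma_\pm$ do not depend on $\{e_m\}$ or $\{\epsilon_n\}$.

**Step 6: verification of (a)–(e).** Condition (a) follows from (22) and the definition of $\eta_m$. Condition (b) is the equation $\Psi_m(\mu_m)=0$.

For (c), there is $z_0\in X$ with $\langle h_{j(m)},z_0\rangle\ge1$ for all $m\in\mathcal G$. In case (B) it was chosen in Step 1. In case (A) it exists because $j(m)=2$ on $\mathcal G$. Let $\bar z$ have the constant function $z_0$ as its drift component, $tU\xi^0$ as its anchor component, and no others. For $m\in\mathcal G$,

$$\langle\eta_m,\bar z\rangle\ge b_m/32\ge\Lambda\inf_n\rho_n/64.$$

For the other $m$, the anchor contributes at least $t\delta R^q$, which dominates for large $t$.

For (d), put $\kappa_m=\Gamma_-\gamma_m/8$. Since $\gamma_m\to0$ as $e_m\to0$, we can choose the $e_m$ successively so that $M_1\Gamma_+\gamma_m\le\kappa_n/2$ whenever $m\in\mathcal G$ and $n<m$. Then choose $\{\epsilon_n\}$ with $M_1\Gamma_+\epsilon_n\le\kappa_n/2$. Both requirements are compatible with Step 5. By (24),

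$$\langle g_m,w_n-w_m\rangle\ge4\kappa_m-\tfrac12\kappa_m-\kappa_n\ge3\kappa_m-\kappa_n.$$

The sequence $\{\kappa_n\}$ is bounded, and it is constant outside $\mathcal G$. In case (A), $\mathcal G$ is finite, so $\inf\kappa_n>0$ and (e) is vacuous.

In case (B), let $m\to\infty$ in $\mathcal G$. By (18),

$$\|\eta_m\|^q=H^q\big(b_m^q/32+\mathbb P(S_{m+1})\big)+o(1)=\tfrac1{32}H^qb_m(\Lambda\rho_m)^{q-1}+o(1).$$

With (25), this gives $\Gamma_mb_m\to32/\big(pH^q(\Lambda t_\infty)^{q-1}\big)$. The drift part of $\eta_m/b_m$ is $1_{B_{j(m)}}h_{j(m)}$, which converges weakly to the constant function $h/32$, as one sees by testing on simple functions. The other parts are bounded and eventually vanish on each fixed block, so they are weakly null. Hence $g_m$ converges weakly along $\mathcal G$, which proves (e). $\square$

**Theorem 3.8.** *Under the hypotheses of Lemma 3.7, there is a consistent SFP on $E_1=L^p([0,1];X)$, with $C=E_1$ and a smooth, strictly convex, reflexive $E_2$, for which Algorithm 3.1 started at $0$ stays a positive distance from $\Omega$ and has no weak cluster point in $\Omega$.*

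*In case* (A), *$E_2$ can be taken uniformly convex and uniformly smooth, and even Hilbert if $E_1$ is isomorphic to a Hilbert space.*

*Proof.* Lemmas 3.6 and 3.7 give the problem and the distance bound; note that $0\notin\Omega$ because $f(w_1)>0$. By Lemma 3.3, a weak cluster point in $\Omega$ would force strong convergence to a solution. $\square$

Say that Algorithm 3.1 *is convergent on $E_1$* if it converges strongly to $\Pi_\Omega x_0$ for every consistent SFP with a smooth, strictly convex, reflexive $E_2$ and every $x_0\in C$.

**Theorem 3.9.** *Let $X$ be smooth and $p$-uniformly convex, $\{\rho_n\}$ admissible, and $\{\alpha_n\}\subset[0,\infty)$ bounded. Algorithm 3.1 is convergent on $L^p([0,1];X)$ if and only if at least one of the following holds:*

(i) *$X$ is uniformly smooth;*

(ii) *$X$ is uniformly Gâteaux smooth and $\liminf\alpha_n=0$;*

(iii) *$\lim\alpha_n=0$.*

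*Proof.* Sufficiency follows from Lemma 2.3 and Theorem 3.5. If (i)–(iii) all fail, then (A) or (B) holds, and Theorem 3.8 applies. $\square$

*Remark 3.10.* The criterion does not involve $\{\rho_n\}$, so smaller admissible steps do not restore convergence. By Theorem 3.5, every problem constructed in Theorem 3.8 is solved if the inertia is removed, or if the same parameters $\alpha_n$ are used in (2).

## 4. Application

Theorem 3.9 turns the behavior of the algorithm into a test for the geometry of $X$. The following statement is immediate from it.

**Corollary 4.1.** *Let $X$ be smooth and $p$-uniformly convex. Fix an admissible $\{\rho_n\}$ and a bounded $\{\alpha_n\}\subset[0,\infty)$.*

(i) *If $\liminf\alpha_n>0$, then $X$ is uniformly smooth if and only if Algorithm 3.1 is convergent on $L^p([0,1];X)$.*

(ii) *If $\liminf\alpha_n=0<\limsup\alpha_n$, then $X$ is uniformly Gâteaux smooth if and only if Algorithm 3.1 is convergent on $L^p([0,1];X)$.*

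Part (i) is a converse of Theorem 1.1. Part (ii) applies, for example, when $\alpha_n$ equals a small positive constant at factorial indices and vanishes elsewhere. Without uniform Gâteaux smoothness, arbitrarily rare inertial steps can therefore destroy convergence.

## 5. Examples

The two classes of spaces beyond Theorem 1.1 both contain Fréchet differentiable renormings of Hilbert space. Here $p=2$, $\epsilon>0$, and $|\cdot|$ is the Hilbert norm. An equivalent norm for which $\|\cdot\|^2-|\cdot|^2$ is convex is $2$-uniformly convex.

*Example 5.1.* On the $\ell_2$-sum of countably many planes, put

$$\|x\|^2=\sum_{k\ge1}\big(|x_k|^2+\epsilon\|x_k\|_{2k}^2\big),\qquad x_k\in\mathbb R^2,$$

where $\|\cdot\|_{2k}$ is the $\ell_{2k}$ norm. Call this space $X$. Its duality mapping acts on each plane separately, and is uniformly continuous on bounded subsets of each plane. Hence it is norm continuous, and norm-to-weak uniformly continuous on bounded sets. So the norm is Fréchet differentiable and uniformly Gâteaux smooth. It is not uniformly smooth, because the planar norms converge to the nonsmooth norm $(|v|^2+\epsilon\|v\|_\infty^2)^{1/2}$.

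The space $E_1=L^2([0,1];X)$ has the same properties. It is a separable Hilbert space with a new norm satisfying $|x|\le\|x\|\le\sqrt{1+\epsilon}\,|x|$. By Theorem 3.8, every constant $\alpha>0$ fails on some SFP on $E_1$ with a Hilbert target space.

Since $\Delta_2(x,y)\ge\|x-y\|^2/(2+2\epsilon)$, duality gives (6) with $c_2=1+\epsilon$. For $\epsilon<1$, the failure thus includes the parameter pairs $(\alpha,\rho)=(3,2)$ and $(1,2)$ used in [18].

*Example 5.2.* On $\mathbb R\oplus\ell_2$, let $N$ be the Minkowski functional of the set

$$t^2+\tfrac14|x|^2+\sum_{k\ge1}\big((x_k+t/2)^{2k}+(x_k-t/2)^{2k}\big)\le1.$$

The series and its derivative converge locally uniformly on $\{|t|<2\}$. So $N$ is an equivalent Fréchet differentiable norm. Let $X$ carry the norm $(|\cdot|^2+\epsilon N^2)^{1/2}$. For $|t|\le1/4$ we have $N(t,\mathbf e_k)\to1+|t|/2$, and hence

$$\|(t,\mathbf e_k)\|^2\to1+t^2+\epsilon(1+|t|/2)^2.$$

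The limit is not differentiable at $t=0$, so $X$ is not uniformly Gâteaux smooth. On $L^2([0,1];X)$, bounded nonnegative inertia gives a convergent method exactly when $\alpha_n\to0$.

## 6. Conclusion and final remarks

Uniform smoothness can be removed from the theorem of [18] when the inertial parameters tend to zero, or when extrapolation is done in the primal space. For constant positive dual inertia it cannot be replaced even by Fréchet differentiability together with uniform Gâteaux smoothness. On Bochner spaces, Theorem 3.9 gives the exact criterion for all bounded nonnegative inertial sequences.

The necessity results have three limits. They concern $L^p([0,1];X)$, and we do not claim failure on $X$ itself. They do not treat parameters below $-1$. In case (B), the target space is smooth, strictly convex and reflexive, but we do not claim that it can be taken uniformly smooth.

The counterexamples are necessarily infinite dimensional, since smooth finite-dimensional spaces are uniformly smooth. They do not conflict with the Hilbert space experiments of [18].
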